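# The Direction of Asymmetry in Multivariate Matérn Models – Optimal Rates for Fixed and Sequential Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the spectral multivariate Matérn model of Yarger, Stoev and Hsing, a unit vector specifies the direction in which the cross-covariances are asymmetric. We ask how accurately this vector can be recovered from one Gaussian realization, observed without error at $n$ sites of our choosing in $\mathbb R^d$, $d\ge2$. We assume that the spectral density has full rank and that its asymmetry persists, with a known sign, at high frequencies. If the sites are chosen in a fixed number $k$ of stages, with randomization allowed, the minimax error at a fixed confidence level has exact order $n^{-1+\kappa^k}$, where $\kappa=(d-1)/(2d)$. In the plane this is $n^{-3/4}$ for sites chosen in advance and $n^{-15/16}$ for two stages. With unlimited stages the order is $1/n$ in every dimension, and the number of stages needed to reach it is of order $\log\log n$. The upper bounds hold inside any ball, with the other parameters unknown in a compact set. The lower bounds hold even when those parameters are known and the sites may lie anywhere.

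## 1. Introduction and main ideas

Since Gneiting, Kleiber and Schlather (2010), Matérn models have been a common choice for vector-valued spatial data. In their original form they force the covariance to be an even function of the lag. Yarger, Stoev and Hsing (2023), hereafter YSH, removed this restriction by starting from a complex spectral density. In dimension $d\ge2$ their fitted models contain a new parameter, the direction of asymmetry, which they estimate numerically. We study how well this direction can be learned, and how much is gained by choosing the sites sequentially.

Let $Y=\{Y(s),\ s\in\mathbb R^d\}$ be a continuous, zero-mean, stationary Gaussian field with values in $\mathbb R^p$, where $d,p\ge2$. Its covariance is

$$
\begin{aligned}
C_\theta(h)&=\mathbb E[Y(s+h)Y(s)^\top]=\int_{\mathbb R^d} e^{\mathrm i\langle h,x\rangle}f_\theta(x)\,dx,\\
f_\theta(x)&=\Re g(|x|)+\mathrm i\,\operatorname{sign}\langle x,\theta\rangle\,\Im g(|x|).
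\end{aligned}\tag{1.1}
$$

Here $\theta$ lies on the unit sphere $\mathcal S^{d-1}$, and real and imaginary parts are taken entrywise. In the Matérn case,

$$
g_{ll'}(r)=c_lc_{l'}\sigma_{ll'}(a_l+\mathrm ir)^{-\alpha_l}(a_{l'}-\mathrm ir)^{-\alpha_{l'}},\qquad \alpha_l=\nu_l+d/2, \tag{1.2}
$$

where $\nu_l,a_l>0$, the $c_l>0$ are normalizing constants, and $\Sigma=(\sigma_{ll'})$ is Hermitian. This is the model of Section 5.2 of YSH, where $\theta$ is written $\theta^*$. For real $\Sigma$ it is their model SMM-R without a nugget. We suppose that

$$
\Sigma\ \text{is positive definite}\quad\text{and}\quad \gamma:=\Im\big(\sigma_{12}e^{-\mathrm i\pi(\nu_1-\nu_2)/2}\big)>0. \tag{1.3}
$$

The condition $\gamma\ne0$ says that the asymmetry persists at high frequencies. It holds even for real $\sigma_{12}\neq0$, unless $\nu_1-\nu_2$ is an even integer. Exchanging the first two coordinates changes the sign of $\gamma$.

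A *$k$-stage procedure* observes $Y$ without error at no more than $n$ sites of a region $D$, in $k$ batches. Each batch is a measurable function of the earlier observations and of an auxiliary random element independent of $Y$. All batches come from the same realization. The procedure then returns an estimate $\hat\theta$. Thus $k=1$ means a design chosen in advance, and $k=n$ means a fully sequential one.

Fix $\varepsilon\in(0,1)$ and a nonempty compact set $\mathcal K$ of parameters $(\nu,a,\Sigma)$, possibly a single point. Let $r_{n,k}$ be the infimum of those $r$ for which some $k$-stage procedure satisfies

$$
\mathbb P(|\hat\theta-\theta|>r)\le\varepsilon\qquad\text{for all }\theta\in\mathcal S^{d-1},\ (\nu,a,\Sigma)\in\mathcal K .
$$

**Theorem 1.1.** *Suppose that (1.3) holds on $\mathcal K$ and that $D\subseteq\mathbb R^d$ has nonempty interior. Put $\kappa=(d-1)/(2d)$. As $n\to\infty$:*

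1. *For each fixed $k\ge1$, $\ r_{n,k}\asymp n^{-1+\kappa^k}$.*
2. *For fully sequential procedures, $r_{n,n}\asymp n^{-1}$.*
3. *The sequence $n\,r_{n,k_n}$ is bounded if $k_n\ge\log_2\log_2(2n)$. It tends to infinity if $k_n\le c\log\log n$ with $c<1/\log(1/\kappa)$.*

All these rates are faster than $n^{-1/2}$, even though the covariance is continuously differentiable in $\theta$. To see why, put $\Delta=2\mathrm i\,\Im g$. We show in Lemma 2.2 that for $v\perp\theta$,

$$
\partial_vC_\theta(h)=\int_{\theta^\perp}e^{\mathrm i\langle h,\xi\rangle}\langle\xi,v\rangle\,\Delta(|\xi|)\,d\xi . \tag{1.4}
$$

The right side is unchanged when $h$ moves parallel to $\theta$. Heuristically, two standardized increments lying in a common thin tube along $\theta$ therefore contribute Fisher information of order one, however far apart they are.

Suppose now that $\theta$ is known to within $\varrho$. Fill a box of $N\times(N\varrho)^{d-1}$ small cells with $n$ sites, with the long side along the current guess. Each site then has about $N$ aligned partners, so the information is about $nN$. The new error $\varrho'=(nN)^{-1/2}$ satisfies

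$$
n\varrho'\asymp(n\varrho)^\kappa .
$$

Iteration gives the exponents in Theorem 1.1.

The harder task is to show that no design does better. Sites may cluster at arbitrarily many scales and may depend on the data. We bound the score by a count of aligned pairs, uniformly over all such configurations. A design cannot contain many aligned pairs unless the earlier stages have already located $\theta$, and this yields the same recursion as a lower bound.

*Plan of the paper.* Section 2 gives the general assumptions and discusses related work. Section 3 constructs the estimators, and Section 4 proves the lower bounds. Section 5 describes extensions and limitations. The Appendix proves an inequality for Matérn kernels on arbitrary finite sets that Section 4 requires.

## 2. Asymmetric spectra and sequential sampling – an overview

### 2.1 Assumptions and standard tools

Only a few properties of (1.2) matter. Write $w(r)=\operatorname{diag}(w_l(r))$, where $w_l(r)=(1+r^2)^{-\alpha_l/2}$.

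**Definition 2.1.** For $M\ge1$, let $\mathcal G_M$ be the class of Hermitian matrix-valued $C^d$ functions $g$ on $(0,\infty)$ such that, for some $\nu_1,\dots,\nu_p\in[1/M,M]$:

- **(A1)** $M^{-1}w^2\le g\le Mw^2$, and $\|r^m w^{-1}g^{(m)}w^{-1}\|\le M$ for $1\le m\le d$.
- **(A2)** $\Im g_{12}(r)\ge M^{-1}w_1(r)w_2(r)$ for $r\ge M$.

For (1.2) we have $r^{\alpha_1+\alpha_2}\Im g_{12}(r)\to c_1c_2\gamma$, locally uniformly in the parameters. Hence a compact family satisfying (1.3) lies in a single class $\mathcal G_M$.

**Lemma 2.2.** *Under (A1), the map $\theta\mapsto C_\theta(h)$ is continuously differentiable and (1.4) holds.*

*Proof.* Almost everywhere, $f_\theta=\bar g+\Delta\,\mathbf 1\{\langle x,\theta\rangle>0\}$. The part of $C_\theta(h)$ that depends on $\theta$ is thus the surface integral, over the hemisphere $\langle\omega,\theta\rangle>0$, of the continuous function
$$\Psi(\omega)=\int_0^\infty e^{\mathrm ir\langle h,\omega\rangle}\Delta(r)r^{d-1}dr.$$
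Its derivative is the integral of $\Psi(\omega)\langle\omega,v\rangle$ over the equator. This is continuous in $\theta$ and equals (1.4). ∎

We write $\hat\phi(x)=\int e^{-\mathrm i\langle x,y\rangle}\phi(y)\,dy$, and $\|Z\|_m=(\mathbb E|Z|^m)^{1/m}$ for a random variable $Z$. The sphere carries its uniform probability measure, and $\mathbb B(s,r)$ is a Euclidean ball. We use four standard results.

- **(T1)** The norms $\|\cdot\|_m$, $1\le m<\infty$, are equivalent on polynomials of bounded degree in Gaussian variables. The constants depend only on $m$ and the degree (Janson, 1997, Theorem 5.10).
- **(T2)** If a function $F$ of independent variables changes by at most $t_i$ when the $i$th variable is changed, then $\|F-\mathbb EF\|_m\le C_m(\sum t_i^2)^{1/2}$ (McDiarmid, 1989).
- **(T3)** Martingale differences $D_i$ in a Hilbert space satisfy $\mathbb E\|\sum D_i\|^m\le C_m\mathbb E(\sum\|D_i\|^2)^{m/2}$ for $m\ge2$ (Burkholder, 1988).
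- **(T4)** Let $m>d-1$. By Morrey's inequality, the oscillation of $F\in C^1(\mathcal S^{d-1})$ on a cap of radius $r\le2$ is at most $Cr^{1-(d-1)/m}\|\nabla F\|_{L^m}$, with the norm taken over the doubled cap. Optimizing in $r$ gives $\sup|F|^m\le C(1+\|\nabla F\|_{L^m})^{d-1}$ whenever $\|F\|_{L^m}=1$ on the sphere.

### 2.2 Comparison with existing results

- **Asymmetric models:** YSH raise the question of fixed-domain identifiability but give no rates. Yarger (2026) extends their construction to other covariance families and to space-time. For squared-exponential margins he observes that the odd part of the cross-covariance decays slowly only along $\theta$. We know of no earlier result on the rate at which $\theta$ can be estimated.

- **Fixed-domain inference:** Zhang (2004) identified the microergodic Matérn parameter for $d\le3$. Simas and Wallin (2026) prove local asymptotic normality for scale and smoothness on grids, with rates $n^{-1/2}$ up to logarithms. Castruccio (2026) treats further coefficients of the high-frequency expansion, assuming that they are smooth in the direction. These results concern scalar fields and do not cover a moving discontinuity. Designs for covariance estimation are studied by Zhu and Stein (2005).

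- **Discontinuities and stages:** Taniguchi (2008) estimates the location of a jump in the spectrum of an equally spaced time series, at rate $1/n$. Sequential sampling is known to help with jumps of a regression function (Hall and Molchanov, 2003; Lan, Banerjee and Michailidis, 2009). There one can sample next to the jump, whereas here the jump lies in the frequency domain. Geometrically converging exponents and $\log\log n$ stages are familiar from batched bandits (Perchet et al., 2016).

- **Techniques:** Filtering by high-order increments follows Kent and Wood (1997), and random sampling as a remedy for aliasing goes back to Shapiro and Silverman (1960). Lemma 4.1 concerns the unregularized form of the leverage function of Avron et al. (2017). Nikolskii-type inequalities for exponential sums (Borwein and Erdélyi, 2000) control one frequency scale at a time, but we must sum over all scales. Our proof combines the extension method of Whitney (1934) with a linear count of neighboring pairs, in the spirit of Callahan and Kosaraju (1995) and Fefferman and Klartag (2009). The quantity tracked across stages in Section 4.2 is a power of the integrated maximum likelihood of Shtarkov (1987).

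## 3. Estimating the direction

By stationarity we may assume that $D$ contains a ball centered at the origin. Unless stated otherwise, constants in this section depend only on $d$, $M$ and the radius of that ball.

Fix an even $\chi\in C_c^\infty(-1,1)$ and a radial $\phi\in C_c^\infty(\mathbb B(0,1))$. We require $\hat\chi$ and $\hat\phi$ to be nonnegative, and positive at arguments of modulus at most $2$. Self-convolutions of narrow symmetric bumps have these properties.

### 3.1 Designs with one stage

**Proposition 3.1.** *There is a constant $C_0$ with the following property. Let $u_0\in\mathcal S^{d-1}$, $0<\varrho\le2$, and let $n\ge C_0/\varrho$ be real. Then there is a one-stage procedure with at most $n$ sites in $D$ such that*

$$
\mathbb P\big(|\hat\theta-\theta|>t\,n^{-1}(n\varrho)^\kappa\big)\le C_0/t,\qquad t>0,
$$

*for every $g\in\mathcal G_M$ and every $\theta$ in the cap $\mathcal U=\{u\in\mathcal S^{d-1}:|u-u_0|\le\varrho\}$.*

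*Proof. Step 1: the design.* Put $L=(n\varrho/C_1)^{1/d}$ and $N=L/\varrho$, with $C_1$ chosen below. For $C_0$ large we have $2\le L\le2N$.

Tile $\mathbb R^d$ by unit cubes with one axis along $u_0$. Let $A_1$ be a box of $\lceil N\rceil\times\lceil L\rceil^{d-1}$ cubes containing the origin, with its first side along $u_0$. Let $A_2$ be the union of the cubes that meet

$$
A_1+\{tu:|t|\le N,\ u\in\mathcal U\}+\mathbb B(0,1).
$$

Both sets have volume of order $NL^{d-1}=n/C_1$.

Fix an integer $m_0$ with $2m_0\ge M+d/2$. For $l=1,2$ and each cube $i$ of $A_l$, draw a uniform point $y_{li}$ in the cube and a uniform unit vector $e_{li}$, all independently. Observe $Y$ at the sites needed to form the increments

$$
V_{li}=\delta^{-\nu_l}\sum_{|m|\le m_0}(-1)^m\binom{2m_0}{m_0+m}Y_l\big(\delta(y_{li}+me_{li})\big),\qquad \delta=c_0/N .
$$

For $C_1$ large and $c_0$ small, there are at most $n$ sites and they all lie in $D$. Define

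$$
K_u(y)=\int\chi'(t/N)\phi(y-tu)\,dt,\qquad
G(u)=\frac1{|A_1|}\sum_{i,i'}K_u(y_{1i}-y_{2i'})V_{1i}V_{2i'},
$$

and let $\hat\theta$ be a measurable maximizer of $G$ over $\mathcal U$. The factors $\delta^{-\nu_l}$ do not affect the maximizer, so the procedure does not depend on $g$.

*Step 2: covariance of the increments.* We claim that for every outcome of the design,

$$
\|\operatorname{Cov}(V\mid\text{design})\|_{\rm op}\le C. \tag{3.1}
$$

It suffices to treat each $l$ separately. The field $\delta^{-\nu_l}Y_l(\delta\,\cdot)$ has spectral density at most $M|x|^{-2\alpha_l}$. With $F(t)=(2-2\cos t)^{m_0}$, we get

$$
\operatorname{Var}\Big(\sum_iz_iV_{li}\,\Big|\,\text{design}\Big)\le M\int\Big|\sum_iz_ie^{-\mathrm i\langle y_{li},x\rangle}F(\langle x,e_{li}\rangle)\Big|^2|x|^{-2\alpha_l}dx .
$$

Suppose that a family of points $y_i$ has boundedly many members in each unit ball. Then the integral of $|\sum z_ie^{-\mathrm i\langle y_i,x\rangle}|^2$ over any unit ball is at most $C\sum|z_i|^2$. To see this, majorize the indicator of the ball by a translate of $C\hat\phi$ and expand the square.

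Applied to the points $y_{li}+me_{li}$, this bound handles $|x|\ge1$, because $2\alpha_l\ge d+2/M$. For $|x|\le1$, expand
$$F(\langle x,e\rangle)=\sum_{|\beta|\ge2m_0}F_\beta x^\beta e^\beta,\qquad \sum|F_\beta|<\infty.$$
Since $|x^\beta|\le|x|^{\alpha_l}$, the same bound applies term by term. This proves (3.1).

*Step 3: the mean of $G$.* Let $\bar F(|x|)$ be the average of $F(\langle x,e\rangle)$ over unit vectors $e$, and put

$$
H(r)=\hat\phi(r)\bar F(r)^2\,\delta^{-\alpha_1-\alpha_2}\,\Im g_{12}(r/\delta),\qquad \Xi(t)=t\hat\chi(t).
$$

By (A1), $H$ is uniformly bounded and rapidly decreasing. By (A2), $H\ge0$ on $[M\delta,\infty)$, and $H\ge c$ on $[1,2]$ when $c_0$ is small.

Each family $\{y_{li}\}_i$ has Lebesgue measure on $A_l$ as its mean measure, and $A_2\supseteq A_1-\operatorname{supp}K_u$ for $u\in\mathcal U$. Moreover,
$$\int K_u(y)e^{\mathrm i\langle y,x\rangle}dy=-\mathrm iN\,\Xi(N\langle x,u\rangle)\hat\phi(x).$$
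This function is odd, so the real part of the cross-spectrum drops out. We obtain exactly

$$
\mathbb EG(u)=\int N\,\Xi(N\langle x,u\rangle)\operatorname{sign}\langle x,\theta\rangle\,H(|x|)\,dx,\qquad u\in\mathcal U .
$$

Let $\mathcal W=\{\omega\in\mathcal S^{d-1}:\langle\omega,u\rangle\langle\omega,\theta\rangle<0\}$. Rotation invariance gives

$$
\mathbb EG(\theta)-\mathbb EG(u)=c_d\int_0^\infty H(r)I(r)r^{d-1}dr,\qquad I(r)=\int_{\mathcal W}N\,|\Xi(Nr\langle\omega,u\rangle)|\,d\omega .
$$

Put $\tau=\min(1,N|u-\theta|)$. The wedge $\mathcal W$ has measure at most $C|u-\theta|$, and $|\langle\omega,u\rangle|\le|u-\theta|$ on it. Hence $I(r)\le CrN^2|u-\theta|^2$. The decay of $\Xi$ also gives $I(r)\le C/r$. Thus $I(r)\le C\tau^2/r$ for $r\le1$, and the range $r<M\delta$ contributes at most $C\delta\tau^2$ in modulus.

On the other hand, $\mathcal W$ contains a set of measure at least $c\tau/N$ on which $c\tau/N\le|\langle\omega,u\rangle|\le1/N$. So $I(r)\ge c\tau^2$ on $[1,2]$. For $c_0$ small enough, we conclude that

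$$
\mathbb EG(\theta)-\mathbb EG(u)\ge c\min(1,N|u-\theta|)^2,\qquad u\in\mathcal U. \tag{3.2}
$$

*Step 4: fluctuations.* Put $\tilde G=G-\mathbb EG$, $\eta=L^{-(d-1)/2}$ and $m=d+3$. For any unit vector $u$, the matrix $K_u(y_{1i}-y_{2i'})$ has bounded entries, with $O(N)$ nonzero entries in each row and column. By (3.1), the conditional variance of $G(u)$ given the design is at most $CN/|A_1|\le C\eta^2$.

Changing one pair $(y_{li},e_{li})$ affects one row or column. By (3.1) and the Cauchy–Schwarz inequality, it changes the conditional mean by at most $C\sqrt N/|A_1|$. There are $O(|A_1|)$ such pairs. The kernel $N^{-1}\nabla_uK_u$ obeys the same bounds as $K_u$. Hence (T1) and (T2) give

$$
\|\tilde G(u)\|_m\le C\eta,\qquad \|\nabla\tilde G(u)\|_m\le CN\eta .
$$

By (T4), the oscillation of $\tilde G$ on a cap of radius $r\le2/N$ has norm $\|\cdot\|_m$ at most $CNr\eta$.

Since $G(\hat\theta)\ge G(\theta)$, inequality (3.2) now gives
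$$\mathbb P(r/2<|\hat\theta-\theta|\le r)\le C(\eta/(Nr))^m,\qquad r\le2/N.$$
Covering $\mathcal U$ by $CL^{d-1}=C\eta^{-2}$ caps of radius $1/N$ similarly gives $\mathbb P(|\hat\theta-\theta|>1/N)\le C\eta^{m-2}\le C\eta^3$. Summing over dyadic $r$, we find

$$
\mathbb P(|\hat\theta-\theta|>t\eta/N)\le Ct^{-m}+C\eta^3,\qquad t\ge1 .
$$

This event is empty unless $t\eta/N<2\varrho$, which forces $t<2L/\eta\le2\eta^{-3}$. Its probability is therefore at most $C/t$. Finally, $\eta/N$ is a constant multiple of $n^{-1}(n\varrho)^\kappa$. ∎

### 3.2 Designs with several stages

**Theorem 3.2.** *Fix $\varepsilon\in(0,1)$. For all large $n$, the following errors can be attained with probability at least $1-\varepsilon$, uniformly over $g\in\mathcal G_M$ and $\theta$, using at most $n$ sites in $D$:*

1. *$C_{k,\varepsilon}\,n^{-1+\kappa^k}$, with any fixed number $k$ of stages;*
2. *$C_\varepsilon/n$, with at most $\log_2\log_2(2n)$ stages.*

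*Proof.* Take $\varrho_0=2$, radii $\varrho_1,\dots,\varrho_k\le2$, and budgets $n_b\ge C_0/\varrho_{b-1}$. Start from any fixed $u_0$. At stage $b$, apply Proposition 3.1 with $(u_{b-1},\varrho_{b-1},n_b)$. Round the estimate to the nearest point $u_b$ of a fixed maximal $\varrho_b/2$-separated subset of the sphere.

For a given $\theta$, only $O(1)$ possible values of $u_{b-1}$ lie within $\varrho_{b-1}$ of $\theta$. Each defines a one-stage estimator, whether or not the procedure goes on to use it. If all these estimators have error at most $\varrho_b/2$, for every $b$, then $|u_b-\theta|\le\varrho_b$ by induction. A union bound, which needs no independence between stages, gives

$$
\mathbb P(|u_k-\theta|>\varrho_k)\le C\sum_{b=1}^k\frac{(n_b\varrho_{b-1})^\kappa}{n_b\varrho_b}. \tag{3.3}
$$

For the first claim, take $n_b=n/k$ and $\varrho_b=tn^{-1+\kappa^b}$ with $t\ge2$. Each term in (3.3) is at most $kt^{\kappa-1}$, so a large $t$ suffices.

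For the second, put $x_b=n\varrho_b=(2n)^{2^{-b}}$ and $n_b=nx_b^{-1/(2d)}$. Let $k$ be the last index with $x_k\ge t$, where $t\ge\max(2,C_0)$. Then $k\le\log_2\log_2(2n)$ and $\varrho_k<t^2/n$. Since $x_{b-1}=x_b^2$ and $2\kappa-1=-1/d$, the $b$th term in (3.3) is at most $x_b^{-1/(2d)}$. Finally,
$$\sum_{b=1}^k x_b^{-1/(2d)}\le\sum_{i\ge0}t^{-2^i/(2d)}\longrightarrow0\qquad(t\to\infty).$$
This controls both the total budget and the failure probability. ∎

**Remark 3.3 (Unknown sign).** The pairs $(g,\theta)$ and $(\bar g,-\theta)$ define the same field. If $\gamma<0$, the procedures therefore estimate $-\theta$. The axis $\pm\theta$ can thus be recovered at the same rates without knowing the sign of $\gamma\ne0$.

## 4. Information in arbitrary designs

Throughout this section, $g$ is fixed and satisfies (A1). Constants depend only on $d$ and $g$.

### 4.1 A fixed set of sites

Let $S\subset\mathbb R^d$ have at most $n$ points. For a measure $\mu=\sum_{s\in S}\mu(s)\delta_s$, write $\hat\mu(x)=\sum_s\mu(s)e^{-\mathrm i\langle s,x\rangle}$. The following lemma is proved in the Appendix.

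**Lemma 4.1.** *Let $\nu>0$ and $\alpha=\nu+d/2$. Define*

$$
R_S(x)=\sup\Big\{|\hat\mu(x)|^2:\ \mu\text{ a complex measure on }S,\ \int|\hat\mu(y)|^2(1+|y|^2)^{-\alpha}dy\le1\Big\}.
$$

*There is a constant $C=C(d,\nu)$, independent of $S$, such that*

$$
\int_0^\infty\ \sup_{|x|=r}R_S(x)\,(1+r^2)^{-\alpha}r^{d-1}dr\le Cn .
$$

Expansion in an orthonormal basis shows that $R_S(x)(1+|x|^2)^{-\alpha}$ has integral $|S|$. The lemma says that this function has a radial majorant of comparable mass. We may therefore integrate it over a hyperplane, as (1.4) requires.

Fix $\theta$ and a unit vector $v\perp\theta$. Let $\mathcal H_S$ be the space of $\mathbb R^p$-valued measures on $S$. Put $Y(\mu)=\sum_s\mu(s)^\top Y(s)$ and $\|\mu\|^2=\operatorname{Var}Y(\mu)$. By (A1), $\|\mu\|^2\asymp\int|w(|x|)\hat\mu(x)|^2dx$. By Lemma 2.2, the derivative of the covariance is the real symmetric form

$$
B(\mu,\mu')=\int_{\theta^\perp}\langle\xi,v\rangle\,\hat\mu(\xi)^*\Delta(|\xi|)\hat\mu'(\xi)\,d\xi .
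$$

We decompose this form by scales and lines. Let $\psi$ be the Laplacian of the function $\phi$ from Section 3. Equip $\Omega=\mathbb Z\times\theta^\perp$ with the product of counting and Lebesgue measure, and define

$$
U_j\mu(y)=2^{jd/2}w(2^j)\sum_s\mu(s)\psi(y-2^js),\qquad X\mu(j,y)=\int_{\mathbb R}U_j\mu(y+t\theta)\,dt .
$$

The function $U_j\mu$ is supported in $E_j=2^jS+\mathbb B(0,1)$. Let $T(j,y)$ be the length of the intersection of $E_j$ with the line $y+\mathbb R\theta$. We measure the alignment of $S$ with $\theta$ by

$$
\mathcal A(\lambda)=\int_\Omega T^2\,\mathbf 1\{T>\lambda\},\qquad
\Lambda=\min\{\lambda\in\{16,32,64,\dots\}:\mathcal A(\lambda)\le n\lambda\}.
$$

The minimum exists because $T\le2n$.

**Proposition 4.2.** *Let $(\mu_i)$ be an orthonormal basis of $\mathcal H_S$, and put $q=\sum_i|X\mu_i|^2$. For every $z\in\mathcal H_S$,*

$$
\int_\Omega q\le Cn,\qquad\int_\Omega q^2\le Cn\Lambda,\qquad |B(z,z)|\le C\|Xz\|_{L^2}^2, \tag{4.1}
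$$

$$
\sum_iB(\mu_i,z)^2\le C\Lambda\|Xz\|_{L^2}^2+C(n\Lambda)^{1/2}\|Xz\|_{L^4}^2, \tag{4.2}
$$

$$
\sum_{i,i'}B(\mu_i,\mu_{i'})^2\le Cn\Lambda. \tag{4.3}
$$

*Proof.* We have $\widehat{U_j\mu}(x)=2^{jd/2}w(2^j)\hat\psi(x)\hat\mu(2^jx)$. The function $\hat\psi$ decreases rapidly and is $O(|x|^2)$ at the origin. Splitting the sum at $2^j=|x|$ shows that, for $m=0,1$,

$$
\sum_j2^{jm}w_l(2^j)^2(1+|2^{-j}x|^2)^d\,|\hat\psi(2^{-j}x)|^2\le C|x|^mw_l(|x|)^2. \tag{4.4}
$$

The case $m=0$ gives $\sum_j\|U_j\mu\|_{H^d}^2\le C\|\mu\|^2$, where $H^d$ is the Sobolev space. By the Cauchy–Schwarz inequality,
$$|X\mu(j,y)|^2\le T(j,y)\int|U_j\mu(y+t\theta)|^2dt.$$
We may divide by $T$ and integrate over $\Omega$, or bound the line integral by $C\|U_j\mu\|_{H^d}^2$ using the trace inequality. With $0/0=0$, this yields

$$
\int_\Omega\frac{|X\mu|^2}{T}\le C\|\mu\|^2,\qquad|X\mu|^2\le CT\|\mu\|^2. \tag{4.5}
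$$

The second bound and Bessel's inequality give $q\le CT$.

The Fourier transform of $X\mu(j,\cdot)$ is the restriction of $\widehat{U_j\mu}$ to $\theta^\perp$. Plancherel's identity and (4.4) with $m=1$ therefore give

$$
\|X\mu\|_{L^2}^2\le C\int_{\theta^\perp}|\xi|\,|w(|\xi|)\hat\mu(\xi)|^2d\xi .
$$

By Bessel's inequality, the $l$th coordinates satisfy $\sum_i|\hat\mu_{i,l}(\xi)|^2\le CR_S(\xi)$, where $R_S$ is formed with $\nu=\nu_l$. Lemma 4.1 now gives $\int q\le Cn$. Splitting according to whether $T\le\Lambda$, we get
$$\int q^2\le C\Lambda\int q+C\mathcal A(\Lambda)\le Cn\Lambda.$$

Next choose $\beta\in C_c^\infty(1/2,2)$ with $\sum_j\beta(2^{-j}r)=1$ for $r>0$. Insert this partition into $B$, rescale, and apply Plancherel's identity on $\theta^\perp$. The result is

$$
B(\mu,z)=\int_\Omega\langle X\mu,\mathcal BXz\rangle ,
$$

where $\mathcal B$ acts at level $j$ as the Fourier multiplier

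$$
(2\pi)^{d-1}\beta(|\xi|)\,\hat\psi(\xi)^{-2}\langle\xi,v\rangle\,w(2^j)^{-1}\Delta(2^j|\xi|)\,w(2^j)^{-1}.
$$

These multipliers have a common compact support and, by (A1), are uniformly bounded in $C^d$. Their kernels are thus $O((1+|y|)^{-d})$, which is integrable on $\theta^\perp$. By Young's inequality, $\mathcal B$ is bounded on $L^2(\Omega)$ and $L^4(\Omega)$. This completes (4.1).

The first bound in (4.5) gives

$$
\sum_iB(\mu_i,z)^2=\sup_{\|\mu\|\le1}B(\mu,z)^2\le C\int_\Omega T|\mathcal BXz|^2
\le C\Lambda\|\mathcal BXz\|_{L^2}^2+C\mathcal A(\Lambda)^{1/2}\|\mathcal BXz\|_{L^4}^2,
$$

which proves (4.2). For (4.3), take $z=\sum Z_i\mu_i$ with independent standard normal $Z_i$, and average (4.2) using $\mathbb E|Xz|^2=q$ and $\mathbb E|Xz|^4\le3q^2$. ∎

A double count from integral geometry shows that $S$ can be well aligned with only a few directions.

**Lemma 4.3.** *For $\lambda\in\{16,32,\dots\}$, the set of $\theta$ for which $\Lambda>\lambda$ has measure at most $Cn\lambda^{-d}$.*

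*Proof.* If a subset of a line has length $T>\lambda$, then at least half of it lies farther than $\lambda/4$ from any given point. Hence

$$
\mathcal A(\lambda)\le2\sum_j\int_{E_j}\int_{|t|>\lambda/4}\mathbf 1_{E_j}(y+t\theta)\,dt\,dy .
$$

Averaging over $\theta$ and using polar coordinates, we obtain

$$
\begin{aligned}
\int\mathcal A(\lambda)\,d\theta&\le C\sum_j\iint_{E_j\times E_j}\frac{\mathbf 1\{|y-y'|>\lambda/4\}}{|y-y'|^{d-1}}\,dy\,dy'\\
&\le C\sum_{s\ne s'}\sum_j\frac{\mathbf 1\{2^j|s-s'|>\lambda/8\}}{(2^j|s-s'|)^{d-1}}\le Cn^2\lambda^{1-d}.
\end{aligned}
$$

The second inequality uses $\lambda\ge16$, and the last sums a geometric series for each pair. Since $\Lambda>\lambda$ implies $\mathcal A(\lambda)>n\lambda$, Markov's inequality finishes the proof. ∎

### 4.2 Sequentially chosen sites

**Theorem 4.4.** *Let $g$ be known and satisfy (A1), and let $\theta$ be uniformly distributed. Every $k$-stage procedure with at most $n$ sites in $\mathbb R^d$ satisfies*

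$$
\mathbb P(|\hat\theta-\theta|\le r)\le\Big(Cr\,\min\{n,\ k^5n^{1-\kappa^k}\}\Big)^{d-1},\qquad r>0 .
$$

*The constant $C$ does not depend on $n$, $k$ or the procedure.*

*Proof. Step 1: the score.* We may omit repeated sites and add dummy ones. We thus assume that the sites are distinct and that the batch sizes are deterministic, as specified in Steps 3 and 4.

Condition on $\theta$ and the auxiliary randomization. By induction over stages, the field is conditionally Gaussian given the past, and the next sites are constants under this conditional law. The likelihood is therefore the usual Gaussian density at the realized sites.

Orthonormalize the observed coordinates in their order of observation, obtaining a basis $(\mu_i)$. The variables $Z_i=Y(\mu_i)$ are independent and standard normal. Each $\mu_i$ is determined at the start of its stage, and $Z_i$ is independent of everything preceding it. The derivative of the log-likelihood in the direction $v$ is

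$$
\dot\ell_v=\frac12\sum_{i,i'}B(\mu_i,\mu_{i'})\,(Z_iZ_{i'}-\mathbf 1\{i=i'\}). \tag{4.6}
$$

Write $\dot\ell$ for the gradient. To bound it, it suffices to bound (4.6) for $d-1$ orthonormal vectors $v$.

*Step 2: the posterior.* Let $\pi_b$ be the posterior density of $\theta$ given the randomization and the first $b$ stages. Put

$$
Q_b=\Big(\mathbb E\sup_\theta\pi_b(\theta)\Big)^{1/(d-1)},\qquad\text{so that } Q_b\ge Q_0=1 .
$$

The posterior is positive and continuously differentiable. Its logarithmic gradient is the score $\dot\ell^{(b)}$ of the first $b$ stages. Apply (T4) to $\pi_b^{1/d}$ with $m=d$, and take expectations. Jensen's inequality gives

$$
Q_b\le C\big(1+\|\dot\ell^{(b)}\|_d\big), \tag{4.7}
$$

where the moment is taken under the joint law. A ball of radius $r$ meets the sphere in measure at most $Cr^{d-1}$. If $b$ is the last stage, it follows that

$$
\mathbb P(|\hat\theta-\theta|\le r)\le C(rQ_b)^{d-1}. \tag{4.8}
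$$

*Step 3: any number of stages.* We may assume $n$ stages of one site each. Fix $\theta$ and put $z=\sum Z_i\mu_i$. By (4.1), $\sum_i\|X\mu_i\|_{L^2}^2\le Cn$ for every outcome. Hence (T3) and Hölder's inequality give

$$
\mathbb E\|Xz\|_{L^2}^{2d}\le C\,\mathbb E\Big(\sum_iZ_i^2\|X\mu_i\|_{L^2}^2\Big)^d
\le Cn^{d-1}\,\mathbb E\sum_iZ_i^{2d}\|X\mu_i\|_{L^2}^2\le Cn^d .
$$

By (4.1) and (4.6), $|\dot\ell_v|\le C\|Xz\|_{L^2}^2+Cn$. Thus $\|\dot\ell\|_d\le Cn$, and (4.7)–(4.8) give the first bound in the minimum.

*Step 4: $k$ stages.* Pad every batch to $n$ sites, and use Section 4.1 with $\bar n=kn$ in place of $n$. Fix $b\le k$, and let $q$ and $\Lambda$ refer to the sites of the first $b$ stages. Below, $\zeta$ denotes a nonnegative random variable that may change from line to line. Each of its moments is bounded uniformly in $\theta$, $n$, $k$ and the procedure.

For $b'\le b$, let $I_{b'}$ be the set of indices of stage $b'$. Put
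$$D_{b'}=\sum_{i\in I_{b'}}Z_i\mu_i,\qquad q_{b'}=\sum_{i\in I_{b'}}|X\mu_i|^2\le q.$$
Given $\theta$ and the past, $\|XD_{b'}\|_{L^2}^2$ and $\|XD_{b'}\|_{L^4}^4$ are nonnegative Gaussian polynomials. Their conditional means are at most $\int q_{b'}$ and $3\int q_{b'}^2$. By (T1), (4.1) and the triangle inequality, $z_{b'}=D_1+\dots+D_{b'}$ satisfies

$$
\|Xz_{b'}\|_{L^2}\le k\zeta\,\bar n^{1/2},\qquad\|Xz_{b'}\|_{L^4}\le k\zeta\,(\bar n\Lambda)^{1/4}.
$$

With $z_0=0$, the contribution of stage $b'$ to (4.6) is

$$
\sum_{i\in I_{b'}}Z_iB(\mu_i,z_{b'-1})+\frac12\sum_{i,i'\in I_{b'}}B(\mu_i,\mu_{i'})(Z_iZ_{i'}-\mathbf 1\{i=i'\}).
$$

Given $\theta$ and the past, this is a centered Gaussian polynomial of degree at most two. By (T1), its ratio to its conditional standard deviation has bounded moments. By (4.2) and (4.3), that standard deviation is at most $k\zeta(\bar n\Lambda)^{1/2}$ for every outcome. Summing over $b'$ gives

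$$
|\dot\ell^{(b)}|\le k^2\zeta\,(\bar n\Lambda)^{1/2}. \tag{4.9}
$$

The sites of the first $b$ stages are determined after stage $b-1$, when $\theta$ has conditional density $\pi_{b-1}$. Lemma 4.3 therefore gives

$$
\mathbb P(\Lambda>\lambda)\le C\bar n\,Q_{b-1}^{d-1}\lambda^{-d},\qquad\lambda=16,32,\dots
$$

Consequently $\|\Lambda\|_{3d/4}\le C(\bar nQ_{b-1}^{d-1})^{1/d}$. Hölder's inequality gives $\|\zeta\Lambda^{1/2}\|_d\le\|\zeta\|_{3d}\|\Lambda\|_{3d/4}^{1/2}$. Combining this with (4.7) and (4.9), we arrive at

$$
Q_b\le Ck^2\,\bar n^{1-\kappa}Q_{b-1}^{\kappa}.
$$

Since $\kappa<1/2$, iteration from $Q_0=1$ yields $Q_k\le Ck^4\bar n^{1-\kappa^k}\le Ck^5n^{1-\kappa^k}$. Now apply (4.8). ∎

*Proof of Theorem 1.1.* The family $\mathcal K$ lies in some $\mathcal G_M$, so Theorem 3.2 gives all the upper bounds. For the lower bounds, fix one element of $\mathcal K$. A guarantee valid for every $\theta$ is also valid for uniformly distributed $\theta$, so Theorem 4.4 gives

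$$
r_{n,k}\ge c\max\{n^{-1},\ k^{-5}n^{-1+\kappa^k}\}.
$$

If $k_n\le c\log\log n$ with $c<1/\log(1/\kappa)$, then $\kappa^{k_n}\log n$ grows at least as a positive power of $\log n$. Hence $k_n^{-5}n^{\kappa^{k_n}}\to\infty$. ∎

**Remark 4.5 (Fisher information).** For any $n$ fixed sites, the proof bounds the trace of the Fisher information by $Cn^2$ at every $\theta$, and by $Cn^{1+1/d}$ on average over $\theta$. By contrast, a parameter whose spectral derivative satisfies $-Cf\le\dot f\le Cf$ has Fisher information at most $C^2pn/2$ on every fixed design. The fast rates are thus due to the jump in (1.1).

## 5. Discussion and extensions

Under (1.3), the attainable rate depends only on the dimension and the number of stages. Knowing the other parameters, or enlarging a small ball to the whole space, changes only constants. A second visit to the field improves the exponent. We have not determined sharp constants or studied finite samples, and we make no claim about the maximum likelihood estimator.

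### 5.1 Measurement error

Independent measurement errors can be generated by the auxiliary randomization, so Theorem 4.4 remains valid with a nugget effect. If $D=\mathbb R^d$, one may take $\delta$ in Proposition 3.1 to be a small constant. Independent Gaussian errors of bounded variance then preserve (3.1) and leave $\mathbb EG$ unchanged, so the rates are the same. We do not determine the rates with a nugget on a bounded region.

### 5.2 Other spectral models

The class $\mathcal G_M$ is nonparametric. It also covers the alternate factorization discussed by YSH, in which each factor $(a_l\pm\mathrm ir)^{-\alpha_l}$ is replaced by $(a_l^2+r^2)^{-\alpha_l/2}$. There the condition $\gamma>0$ becomes $\Im\sigma_{12}>0$.

We have not treated their model SMM-C, which has two separate directions. When the asymmetry fades at high frequencies for every pair of coordinates, Theorem 4.4 still holds, but we have no matching upper bound on a bounded region.

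## References

Avron, H., Kapralov, M., Musco, C., Musco, C., Velingker, A. and Zandieh, A. (2017). Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. *Proc. ICML.*

Borwein, P. and Erdélyi, T. (2000). Pointwise Remez- and Nikolskii-type inequalities for exponential sums. *Math. Ann.* 316, 39–60.

Burkholder, D. L. (1988). Sharp inequalities for martingales and stochastic integrals. *Astérisque* 157–158, 75–94.

Callahan, P. B. and Kosaraju, S. R. (1995). A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. *J. ACM* 42, 67–90.

Castruccio, S. (2026). A general framework for identifiability and estimation of microergodic parameters: the Matérn model and beyond. arXiv:2612.10006.

Fefferman, C. and Klartag, B. (2009). Fitting a $C^m$-smooth function to data I. *Ann. of Math.* 169, 315–346.

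Gneiting, T., Kleiber, W. and Schlather, M. (2010). Matérn cross-covariance functions for multivariate random fields. *J. Amer. Statist. Assoc.* 105, 1167–1177.

Hall, P. and Molchanov, I. (2003). Sequential methods for design-adaptive estimation of discontinuities in regression curves and surfaces. *Ann. Statist.* 31, 921–941.

Janson, S. (1997). *Gaussian Hilbert Spaces.* Cambridge University Press.

Kent, J. T. and Wood, A. T. A. (1997). Estimating the fractal dimension of a locally self-similar Gaussian process by using increments. *J. Roy. Statist. Soc. B* 59, 679–699.

Lan, Y., Banerjee, M. and Michailidis, G. (2009). Change-point estimation under adaptive sampling. *Ann. Statist.* 37, 1752–1791.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press.

Perchet, V., Rigollet, P., Chassang, S. and Snowberg, E. (2016). Batched bandit problems. *Ann. Statist.* 44, 660–681.

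Shapiro, H. S. and Silverman, R. A. (1960). Alias-free sampling of random noise. *J. SIAM* 8, 225–248.

Shtarkov, Yu. M. (1987). Universal sequential coding of single messages. *Probl. Inf. Transm.* 23, 175–186.

Simas, A. B. and Wallin, J. (2026). Local asymptotic normality for spectral-tail likelihoods under fixed-domain sampling. arXiv:2610.09105.

Taniguchi, M. (2008). Non-regular estimation theory for piecewise continuous spectral densities. *Stochastic Process. Appl.* 118, 153–170.

Whitney, H. (1934). Analytic extensions of differentiable functions defined in closed sets. *Trans. Amer. Math. Soc.* 36, 63–89.

Yarger, D. (2026). Connecting reflective asymmetries in multivariate spatial and spatio-temporal covariances. arXiv:2601.20132.

Yarger, D., Stoev, S. and Hsing, T. (2023). Multivariate Matérn models – a spectral approach. arXiv:2309.02584.

Zhang, H. (2004). Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. *J. Amer. Statist. Assoc.* 99, 250–261.

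Zhu, Z. and Stein, M. L. (2005). Spatial sampling design for parameter estimation of the covariance function. *J. Statist. Plann. Inference* 134, 583–603.

## Appendix A. Proof of Lemma 4.1

Fix $x$, and put $r=\max(1,|x|)$ and $e(s)=e^{-\mathrm i\langle s,x\rangle}$. If $u\in H^\alpha$ agrees with $e$ on $S$, then $\hat\mu(x)=\int u\,d\mu$. Hence

$$
R_S(x)\le C\|u\|_{H^\alpha}^2 .
$$

We construct a suitable $u$.

*Step 1: nets and links.* Choose nested sets $S_0\subseteq S_1\subseteq\cdots$, where $S_j$ is a maximal $2^{-j}$-separated subset of $S$. Choose $J$ so that $2^{1-J}$ is smaller than every distance between distinct sites. There are smooth functions $\phi_{j,s}$, $s\in S_j$, supported in $\mathbb B(s,2^{1-j})$, such that

$$
\sum_{s\in S_j}\phi_{j,s}=1\ \text{ on }S,\qquad|\partial^\beta\phi_{j,s}|\le C_\beta2^{j|\beta|}.
$$

Indeed, order $S_j$, take rescaled bumps $\chi_s$ equal to one on $\mathbb B(s,2^{-j})$, and put $\phi_{j,s}=\chi_s\prod_{t<s}(1-\chi_t)$.

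Call $(j,s,t)$ a *link* if $0\le j<J$, $s\in S_j$, $t\in S_{j+1}$ and $0<|s-t|\le3\cdot2^{-j}$. We claim that there are at most $Cn$ links. The endpoints cannot both belong to $S_{j-2}$, which we take to be empty for $j<2$. So one of them first enters the nets at level $j-1$, $j$ or $j+1$. Charge the link to that endpoint. Each site is charged at no more than three levels, and at each level it has boundedly many partners because $S_{j+1}$ is separated.

For each link, *mark* the pairs $(j,s)$ and $(j+1,t)$. Also mark each site at its entry level and at level $J$. There are at most $Cn$ marks. A *gap* is an interval $[j_1,j_2]$ between consecutive marked levels of one site, so there are also at most $Cn$ gaps.

*Step 2: the extension.* Let $m_-$ be the largest integer strictly below $\nu$, and $m_+$ the smallest integer strictly above it. Let $P_s$ be the Taylor polynomial of $e$ at $s$ of degree $m_-$. If $\nu$ is an integer, let $P_s'$ be the homogeneous Taylor term of degree $\nu$. Otherwise let $P'_s=0$.

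Set $\omega_{j,s}=\mathbf 1\{2^j\ge r\}$ at marked pairs, and interpolate linearly in $j$ across gaps. With $P_{j,s}=P_s+\omega_{j,s}P'_s$, define

$$
u=\sum_{s\in S_0}\phi_{0,s}P_{0,s}+\sum_{j=0}^{J-1}\ \sum_{s\in S_j}\ \sum_{t\in S_{j+1}}\phi_{j,s}\,\phi_{j+1,t}\,(P_{j+1,t}-P_{j,s}). \tag{A.1}
$$

On $S$ this sum telescopes to $\sum_{t\in S_J}\phi_{J,t}P_{J,t}$, which equals $e$ there.

*Step 3: the norm.* Fix an integer $m>\alpha$. Say that a term of (A.1) at level $j$ has *size* $A$ if its derivatives of each order $|\beta|\le m$ are bounded by $A2^{j|\beta|}$. Let $u_j$ be the sum of the terms at level $j$. Their supports have bounded overlap, so

$$
\int(1+2^{-j}|y|)^{2m}|\hat u_j(y)|^2dy\le C2^{-jd}\sum_{\text{level }j}A^2 .
$$

Also $\sum_{j\ge0}2^{-2j\alpha}(1+2^{-j}|y|)^{-2m}\le C(1+|y|)^{-2\alpha}$. The Cauchy–Schwarz inequality in $j$ therefore gives

$$
\|u\|_{H^\alpha}^2\le C\sum_j2^{2j\nu}\sum_{\text{level }j}A^2. \tag{A.2}
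$$

There are three kinds of nonzero terms.

- The terms in the first sum of (A.1) have size $Cr^{m_-}$.

- A term with $s\ne t$ belongs to a link and has size $C\min_\pm(r2^{-j})^{m_\pm}$. If $2^j\ge r$, both polynomials are Taylor polynomials of degree $m_+-1$, and Taylor's theorem gives the power $m_+$. If $2^{j+1}<r$, both have degree at most $m_-$, and bounding them separately gives the power $m_-$. In the remaining case $r2^{-j}\asymp1$.

- A term with $s=t$ in the second sum vanishes unless $\nu$ is an integer and $j_1\le j<j_2$ for a gap of $s$ with $2^{j_1}<r\le2^{j_2}$. It then has size $C(r2^{-j})^\nu/(j_2-j_1)$.

Substituting these sizes into (A.2), we obtain

$$
\frac{R_S(x)}{r^{2\nu}}\le C\Big[nr^{2(m_--\nu)}+\sum_{\text{links}}\min_\pm(r2^{-j})^{2(m_\pm-\nu)}+\sum_{\text{gaps}}\frac{\mathbf 1\{2^{j_1}<r\le2^{j_2}\}}{j_2-j_1}\Big].
$$

The right side depends on $x$ only through $r$, and it is at most $Cn$ when $|x|\le1$. Since $m_-<\nu<m_+$, the first term has integral at most $Cn$ over $[1,\infty)$ with respect to $dr/r$. Each link and each gap contributes a bounded amount to that integral. Finally, $(1+r^2)^{-\alpha}r^{d-1}\le r^{-2\nu-1}$, which proves the lemma. ∎
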